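# When Good Deltas Do Not Add Up: DPO on Pooled Weak Teachers Favors the Less Diverse Side

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference tuning on the outputs of a weak teacher and a weaker one can improve a student that is stronger than both. We ask whether several such datasets, each helpful alone, remain helpful when pooled. In the logistic regression model of Geng et al. (2025), DPO on pooled data responds to a second quantity besides the accuracy gap: how much the teachers on each side agree with one another. Take $n_c$ chosen teachers of one accuracy and $n_r$ rejected teachers of another, with independent errors. Every positive gap gives a helpful update at every training time **if and only if $n_c\le n_r$**. For teachers with arbitrary errors, we classify all comparison graphs: DPO's long-run update is guaranteed to help **if and only if every chosen response comes from one teacher**. Among smooth convex preference losses, only the linear loss is safe on all pools. Pooling also has a large benefit, since with many independent teachers on both sides DPO approaches perfect accuracy without early stopping.

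## 1 Introduction

When one source of training data helps, the usual next step is to add more sources. The delta learning recipe of Geng et al. (2025) invites this step. It draws chosen responses from one small model and rejected responses from a smaller one, then tunes a stronger student with DPO (Rafailov et al., 2023). Geng et al. build 21 such datasets from one model family and train on each separately. They also prove that, in Gaussian logistic regression, an accuracy gap between two teachers yields an update correlated with the truth. This leads to our question: *if each of several deltas helps, does their union help?*

For the linearized loss in their theorem, the answer is yes, because the updates add. Later analyses of generator mixtures also work with quantities that are linear in the mixture (Cai et al., 2026; Curci et al., 2026). We show that for DPO itself the answer is no. DPO gives more weight to the side whose teachers agree more. When that is the rejected side, the student unlearns what the rejected teachers know faster than it learns from the chosen ones.

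We determine which pools are immune to this effect, first for two tiers of teachers and then for arbitrary teachers and comparison graphs. The second answer singles out a feature of the original recipe that looks like a mere convenience: it uses only one chosen model.

## 2 A Warm-up Example

**Setup.** Take a student with 80% accuracy, two teachers $\theta_1,\theta_2$ with 70% accuracy, and a teacher $\theta_3$ with 60% accuracy. All are linear classifiers with orthogonal errors. One dataset prefers $\theta_1$'s labels to $\theta_3$'s, and another prefers $\theta_2$'s labels to $\theta_3$'s.

**Separate training.** DPO moves along $\theta_1-\theta_3$ on the first dataset and along $\theta_2-\theta_3$ on the second. A small step along either direction, or along their average, improves the student.

**Pooled training.** The updates that fit the first dataset perfectly lie in the cone spanned by $\theta_1$ and $-\theta_3$. Those that fit the second lie in the cone spanned by $\theta_2$ and $-\theta_3$. These cones share only the ray through $-\theta_3$. For any positive mixing weights, DPO's update therefore converges in direction to $-\theta_3$ (Lemma A.2). Since $\theta_3$ is better than chance, a step of any size in this direction hurts the student.

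## 3 Pooled Delta Learning in Logistic Regression

### 3.1 Problem Setup and Notation

**Preliminaries.** Inputs are $x\sim\mathcal N(0,I_d)$, and the ground truth is a unit vector $\theta^*$. A model $\theta$ predicts $\mathbb 1\{\langle\theta,x\rangle\ge0\}$, so its error rate is its angle to $\theta^*$ divided by $\pi$. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\sigma$ for the sigmoid.

**Teachers and designs.** A teacher is a unit vector
$$\theta_i=\alpha_i\theta^*+\sqrt{1-\alpha_i^2}\,u_i,\qquad \alpha_i>0,$$
with unit *error direction* $u_i\perp\theta^*$ and prediction $y_i$. A *design* is a probability distribution $(p_{ij})$ on ordered pairs from $\{1,\dots,m\}$ whose support is an acyclic graph with no isolated vertex. Each example draws $(i,j)$ and $x$ independently and records $y_i\succ y_j$. The teachers are *valid* if $\alpha_i>\alpha_j$ on every edge $(i,j)$. The pooled delta is $v_\Delta=\sum p_{ij}(\theta_i-\theta_j)$.

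**Training.** Let $\theta_0$ be the initial student, which is also the reference model, and put $w=\beta(\theta-\theta_0)$. One example has loss $\ell((y_i-y_j)\langle w,x\rangle)$. The choice $\ell(y)=\log(1+e^{-y})$ is DPO, $\ell(y)=(y-\frac12)^2$ is IPO (Azar et al., 2024), and $\ell(y)=-y$ is the loss analyzed by Geng et al. We call $\ell$ *admissible* if it is convex and $C^2$, with $\ell''$ bounded and $\ell'(0)<0$. The loss is DPO unless we say otherwise.

Examples with $y_i=y_j$ contribute a constant. By the symmetry $x\mapsto-x$, the rest of the population loss is twice
$$L(w)=\sum_{i,j}p_{ij}\,\mathbb E\big[\ell(\langle w,x\rangle)\,\mathbb 1_{W_{ij}}\big],\qquad W_{ij}=\{\langle\theta_i,x\rangle>0>\langle\theta_j,x\rangle\}.$$
We study the gradient flow $\dot w=-\nabla L(w)$ from $w(0)=0$. Its **signal** is $s(t)=\langle\theta^*,w(t)\rangle$.

**The signal decides whether the student improves.** Let $\theta_0$ be a unit vector with alignment $\alpha_0\in(0,1)$ whose error direction is orthogonal to every teacher. This is the high-dimensional limit of independent errors, in which the noise term in Geng et al.'s Condition C1 vanishes. The flow stays in the span of the teachers (Lemma A.1). Writing $w_\perp=w-s\theta^*$, we get
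$$\cot\angle(\theta_0+w/\beta,\ \theta^*)=\frac{\alpha_0+s/\beta}{\sqrt{1-\alpha_0^2+\|w_\perp\|^2/\beta^2}}.$$
If $s>0$, the student improves for all sufficiently large $\beta$. If $s<0$, it gets worse **for every $\beta$**. A single valid pair has $s(t)>0$ for all $t>0$ (Lemma A.1), so every failure below is caused by pooling.

### 3.2 Which side should be diverse?

A *two-tier pool* has $n_c$ chosen teachers of alignment $\alpha_c\in(0,1)$, with error directions $u_i$. It has $n_r$ rejected teachers of alignment $\alpha_r\in(0,1)$, with error directions $u'_j$. The design may pair them in any way that uses the teachers of each tier equally often. With bars denoting tier averages, we assume that for all $i,j$,
$$\langle u_i,u_j'\rangle=0,\qquad\langle u_i,\bar u\rangle=\gamma_c>0,\qquad\langle u'_j,\bar u'\rangle=\gamma_r>0 .$$
The **coherence** $\gamma_c=\|\bar u\|^2$ is the average error correlation within the chosen tier, and likewise for $\gamma_r$. Mutually orthogonal errors give $\gamma_c=1/n_c$ and $\gamma_r=1/n_r$.

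**Theorem 3.1.** *Consider a two-tier pool.*

*(a) If $\alpha_c=\alpha_r$, then $s(t)$ has the sign of $\gamma_c-\gamma_r$ for all $t>0$. This holds for every admissible loss that is not affine.*

*(b) If $\gamma_c\ge\gamma_r$ and $\alpha_c>\alpha_r$, then $s(t)>0$ for all $t>0$.*

*(c) If $\gamma_c<\gamma_r$, then for every $\alpha_r$ and $t_0>0$ there is $\varepsilon>0$ such that $\alpha_r<\alpha_c<\alpha_r+\varepsilon$ implies $s(t)<0$ for all $t\ge t_0$.*

With orthogonal errors, every positive gap therefore helps at every time exactly when $n_c\le n_r$. Part (a) shows that a pool can teach with no accuracy gap at all. Part (c) shows that no stopping time chosen without knowledge of the gap prevents harm.

**Corollary 3.2.** *An admissible loss gives $s(t)>0$ for all $t>0$, on every design with valid teachers, if and only if it is affine.*

**Remark.** At fixed $t$ and $\beta$, the student's accuracy depends continuously on the Gram matrix of the truth, student and teachers. The strict gains and losses for orthogonal errors thus persist, with probability tending to one as $d\to\infty$, when error directions are drawn independently and uniformly.

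### 3.3 How large a gap can diversity cancel?

Let $\bar\theta_c,\bar\theta_r$ be the tier means. The *spread* $\omega_c=\sqrt{(1-\alpha_c^2)(1-\gamma_c)}$ is the distance from each chosen teacher to $\bar\theta_c$. Define $\omega_r$ in the same way.

**Theorem 3.3.** *In a two-tier pool with $\gamma_c,\gamma_r<1$, the flow converges to*
$$w^*=a\,\frac{\bar\theta_c}{\omega_c}-b\,\frac{\bar\theta_r}{\omega_r},\qquad\frac1{1+\sqrt\pi}<\frac ab<1+\sqrt\pi,$$
*where $a,b$ are positive and bounded by an absolute constant.*

The final signal is $a\alpha_c/\omega_c-b\alpha_r/\omega_r$. Up to a factor below $2.78$, **DPO compares alignment divided by spread**. For example, ten 70% teachers with orthogonal errors, preferred over a 60% tier of coherence $0.98$, give a harmful optimum.

**Corollary 3.4.** *If also $\alpha_c>\alpha_r$, then the classifier $w^*$ has error rate at most $C\sqrt{\gamma_c+\gamma_r}/(\alpha_c-\alpha_r)$, for an absolute constant $C$.*

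The tuned student approaches the accuracy of $w^*$ as $\beta\to0$. One pair of 70% and 60% teachers with orthogonal errors can lift an 80% student only to about 80.2%. Large independent pools of the same quality lift it arbitrarily close to 100%.

### 3.4 Which designs are safe for arbitrary teachers?

Models from one family may have strongly correlated errors. We now drop the two-tier structure.

**Theorem 3.5.** *Fix any design on $m$ teachers.*

*(a) Suppose only one teacher is ever chosen. For all valid, linearly independent teachers, $s(t)>0$ for all large $t$. If their errors are nonzero and mutually orthogonal, then $s(t)>0$ for all $t>0$.*

*(b) Suppose at least two teachers are chosen. Let $d\ge m+2$ and $\eta>0$, and let $\theta_1,v$ be any unit vectors with $\langle\theta_1,\theta^*\rangle>\langle v,\theta^*\rangle>0$. There are valid, linearly independent teachers, the best of which is $\theta_1$, such that for all large $t$,*
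$$\Big\|\frac{w(t)}{\|w(t)\|}+v\Big\|<\eta .$$
*In particular, $s(t)<0$ for all large $t$ when $\eta<\langle v,\theta^*\rangle$.*

Part (b) covers chains, disjoint pairs, and the union of all 21 pairs among seven models, with any weights. The best teacher may be the ground truth itself. Taking $v$ near $\theta^*$ makes the update point almost directly away from the truth.

### 3.5 Proof Sketch

For Theorem 3.1, we study the drift of the signal at a point where the signal is zero. Exchanging and negating the two teachers' error terms matches examples that push the signal up with examples that push it down. An accuracy gap makes the helpful examples more frequent. Higher coherence in the chosen tier gives them smaller margins, and hence larger gradient weights. Higher coherence in the rejected tier does the reverse.

Theorem 3.3 follows from two integrations by parts at the optimum. For Theorem 3.5(b), we cluster every teacher except the best near $v$. Comparisons with the best teacher force the update toward the cone spanned by $\theta_1$ and $-v$. Any comparison inside the cluster then removes the $\theta_1$ component. Appendix A gives the full proofs.

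## 4 Related Work

**Delta learning with several generators.** Our model is that of Geng et al. (2025), whose theorem treats one pair and the linear loss. Cai et al. (2026) show that the initial DPO gain is affine in the mixture of rejected sources, with a remainder quadratic in training time. Theorem 3.1 shows that terms beyond first order can decide the sign, and it controls that sign at all times.

Curci et al. (2026) find that more generators partly reduce the stylistic biases of a single pair. Our results identify a separate effect of diversity, which depends on the side where it is added. Sun et al. (2026) aggregate deltas by merging adapters. In our model, a positive combination of separately trained updates always has positive signal, so merging has a guarantee that pooling lacks.

**What DPO learns.** For unrestricted policies and independently sampled responses, Pan et al. (2025) show that the optimum tilts the reference by a power of the chosen-to-rejected density ratio. This suggests that a pool's spread acts like a temperature, which is the intuition behind Theorem 3.3. Their formula does not apply here, because our ratio is zero or infinite with positive probability and the student is linear.

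**Losses and tools.** Ge et al. (2024) show that loss-based linear reward learning can violate social choice axioms. Linear losses are also known to resist label noise that defeats other convex losses (Long and Servedio, 2010; van Rooyen et al., 2015). Corollary 3.2 has a similar flavor, but uses Gaussian inputs and orthogonal teacher errors. Our gradient formula is Gaussian integration by parts (Stein, 1981). Lemma A.2 is a standard argument for separable logistic regression (compare Ji and Telgarsky, 2018).

## 5 Conclusion

Helpful deltas can combine into a harmful dataset. In a two-tier pool, DPO keeps the delta learning guarantee exactly when the chosen tier is at least as coherent as the rejected tier. For arbitrary teachers, it keeps the long-run guarantee exactly when there is one chosen teacher.

**Limitations.** We analyze population gradient flow in binary Gaussian logistic regression and run no language model experiments. For any fixed valid pool, sufficiently short training still has positive signal. Theorem 3.3 locates the break-even point only up to a constant factor. The construction in Theorem 3.5(b) uses nearly identical teachers, and we have not classified all graphs under orthogonal errors.

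## Appendix A: Proofs

Write $g=-\ell'$, which is nonincreasing, and $\tau_i=\sqrt{1-\alpha_i^2}/\alpha_i$. Let $y_\pm=\max(\pm y,0)$.

The loss $L$ is convex, and $\nabla L$ is Lipschitz with constant $\sup\ell''$, which is $1/4$ for DPO. Hence the flow exists for all time and $L(w(t))$ decreases to $\inf L$. Both $L$ and $\nabla L$ are jointly continuous in $w$ and the teachers. For fixed $t$, the point $w(t)$ is therefore continuous in the teachers.

### A.1 Three lemmas

**Lemma A.1 (Gradient).** *For an admissible loss and $\theta_i\ne\pm\theta_j$,*
$$\mathbb E[g(\langle w,x\rangle)\,x\,\mathbb 1_{W_{ij}}]=a_{ij}\theta_i-b_{ij}\theta_j-h_{ij}w,\tag{1}$$
*where the coefficients depend only on the Gram matrix of $(\theta_i,\theta_j,w)$. If $g>0$, then $a_{ij},b_{ij}>0$. Moreover:*

1. *The flow stays in the span of the teachers.*
2. *$-\nabla L(0)=\frac12g(0)\varphi(0)v_\Delta$. If $v_\Delta\neq0$, then $\langle v_\Delta,w(t)\rangle>0$ for all $t>0$.*
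3. *For a single pair, $w(t)$ is a positive multiple of $\theta_i-\theta_j$ for all $t>0$.*

*Proof.* The wedge $W_{ij}$ has outward normals $-\theta_i$ and $\theta_j$. Integration by parts gives (1) with
$$a_{ij}=\varphi(0)\,\mathbb E\big[g(\langle w,x\rangle)\mathbb 1\{\langle\theta_j,x\rangle<0\}\mid\langle\theta_i,x\rangle=0\big],$$
$$b_{ij}=\varphi(0)\,\mathbb E\big[g(\langle w,x\rangle)\mathbb 1\{\langle\theta_i,x\rangle>0\}\mid\langle\theta_j,x\rangle=0\big],$$
and $h_{ij}=\mathbb E[\ell''(\langle w,x\rangle)\mathbb 1_{W_{ij}}]$. This proves item 1 and the formula for $\nabla L(0)$.

If $v_\Delta\ne0$, then $L(0)>L(w(t))\ge L(0)+\langle\nabla L(0),w(t)\rangle$, which gives item 2.

If $w$ is a multiple of $\theta_i-\theta_j$, the reflection exchanging $\theta_i$ and $-\theta_j$ fixes $w$ and swaps the faces of the wedge. Thus $a_{ij}=b_{ij}$, so this line is invariant. Item 2 fixes the sign. ∎

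**Lemma A.2 (Stars).** *Suppose the teachers are linearly independent and the design has at least two edges. If every edge has chosen teacher $\theta_c$, then $w(t)/\|w(t)\|\to\theta_c$. If every edge has rejected teacher $\theta_r$, then $w(t)/\|w(t)\|\to-\theta_r$.*

*Proof.* Put $D(u)=\sum p_{ij}\mathbb E[\langle u,x\rangle_-\mathbb 1_{W_{ij}}]$. This function is continuous. By cone duality, it vanishes exactly on the intersection over edges of $\operatorname{cone}(\theta_i,-\theta_j)$. By linear independence, this intersection is the ray through the claimed limit $u_\infty$.

Since $\langle u_\infty,x\rangle>0$ on every wedge, $L(Ru_\infty)\to0$ as $R\to\infty$. Hence $L(w(t))\to0$, and so $\|w(t)\|\to\infty$. Finally, $\ell(y)\ge y_-$ gives $D(w/\|w\|)\le L(w)/\|w\|\to0$. Every limit direction is therefore $u_\infty$. ∎

**Lemma A.3 (Reflection).** *Let $\theta_i,\theta_j$ have alignments in $(0,1)$ and orthogonal error directions $u,u'$. For $w\perp\theta^*$ and an admissible loss, put*
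$$A=\frac{\langle w,u\rangle}{\tau_i},\qquad B=-\frac{\langle w,u'\rangle}{\tau_j},\qquad F=\mathbb E[g(\langle w,x\rangle)\langle\theta^*,x\rangle\mathbb 1_{W_{ij}}].$$

1. *If $g>0$, $\alpha_i>\alpha_j$ and $A\ge B$, then $F>0$.*
2. *Let $\alpha_i=\alpha_j$. If $A=B$, then $F=0$. If $\ell$ is not affine and $w\notin\operatorname{span}(u,u')$, then $F$ has the sign of $A-B$.*

*Proof.* Let $Z=\langle\theta^*,x\rangle$, $G=\tau_i\langle u,x\rangle$ and $H=\tau_j\langle u',x\rangle$. Then
$$W_{ij}=\{-G<Z<-H\},\qquad\langle w,x\rangle=AG-BH+N,$$
where $Z,G,H,N$ are independent centered Gaussians and $N$ may be zero. The function $k(y)=\mathbb E\,g(y+N)$ is nonincreasing. It is positive if $g>0$, and strictly decreasing if $\ell$ is not affine and $w\notin\operatorname{span}(u,u')$.

Let $f$ be the density of $(G,H)$. Integrating out $Z$ and $N$ gives
$$F=\iint_{G>H}(\varphi(G)-\varphi(H))\,k(AG-BH)\,f(G,H)\,dG\,dH .$$
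The map $(G,H)\mapsto(-H,-G)$ exchanges $\mathcal R=\{|G|<-H\}$ with the rest of $\{G>H\}$, up to a null set. Therefore
$$F=\iint_{\mathcal R}(\varphi(G)-\varphi(H))\Big[k(AG-BH)f(G,H)-k(BG-AH)f(H,G)\Big]\,dG\,dH .$$
On $\mathcal R$ we have $\varphi(G)>\varphi(H)$, $G+H<0$ and $H^2>G^2$. Also,
$$(AG-BH)-(BG-AH)=(A-B)(G+H),\qquad\frac{f(G,H)}{f(H,G)}=e^{(H^2-G^2)(\tau_i^{-2}-\tau_j^{-2})/2}.$$
In case 1, $\tau_i<\tau_j$, so the bracket is positive. In case 2, the densities agree and the bracket has the sign of $A-B$. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

**Reduction to a plane.** Let $P=\operatorname{span}(\bar\theta_c,\bar\theta_r)$. For $w\in P$, the Gram matrix in Lemma A.1 is the same on every edge. The design has uniform marginals, so (1) gives $\nabla L(w)\in P$. The flow therefore stays in $P$.

The line $P\cap(\theta^*)^\perp$ is spanned by
$$\xi=\bar\theta_c/\alpha_c-\bar\theta_r/\alpha_r=\tau_c\bar u-\tau_r\bar u',\qquad\text{with}\quad\langle v_\Delta,\xi\rangle=\alpha_c\tau_c^2\gamma_c+\alpha_r\tau_r^2\gamma_r>0 .$$
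Choose $\zeta\in P$ with $\langle\theta^*,\zeta\rangle=1$ and $\langle v_\Delta,\zeta\rangle=0$. Then $w(t)=s(t)\zeta+\lambda(t)\xi$, and $\lambda(t)>0$ for $t>0$ by Lemma A.1.

Define $F(\lambda)=-\langle\theta^*,\nabla L(\lambda\xi)\rangle$. Since $\nabla L$ is Lipschitz, $\dot s=F(\lambda(t))+K(t)s$ for a bounded measurable $K$. Hence
$$s(t)=\int_0^tF(\lambda(t'))\exp\Big(\int_{t'}^tK\Big)\,dt'.\tag{2}$$

**Parts (a) and (b).** At $w=\lambda\xi$ with $\lambda>0$, Lemma A.3 applies to every edge with $A=\lambda\gamma_c$ and $B=\lambda\gamma_r$. The squared distance from $\xi$ to $\operatorname{span}(u_i,u'_j)$ is
$$\tau_c^2\gamma_c(1-\gamma_c)+\tau_r^2\gamma_r(1-\gamma_r),\tag{3}$$
which is positive when $\gamma_c\ne\gamma_r$. So $F(\lambda)$ has the sign of $\gamma_c-\gamma_r$ in case (a) and is positive in case (b). Equation (2) proves both claims.

**Part (c).** Fix the error directions and start at $\alpha_c=\alpha_r$. By (a), $s(t_0)<0$. Also $L(w(t_0))<L(0)-\delta$ for some $\delta>0$. Because (3) is positive, $\langle\xi,x\rangle<0$ with positive probability on each wedge. For DPO this gives $L(\lambda_2\xi)>L(0)$ for some $\lambda_2>0$. These three strict inequalities persist for $\alpha_c$ near $\alpha_r$.

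Suppose $\lambda>0$ and $L(\lambda\xi)<L(0)-\delta$. Convexity gives $\lambda<\lambda_2$ and $\lambda|\langle\nabla L(0),\xi\rangle|>\delta$. Thus $\lambda\in[\lambda_1,\lambda_2]$, with $\lambda_1>0$ uniform over nearby $\alpha_c$. At $\alpha_c=\alpha_r$ we have $F<0$ on this compact interval, and this also persists for nearby $\alpha_c$.

If $s$ had a first zero at some $t>t_0$, then $\dot s(t)\ge0$. But $w(t)=\lambda\xi$ with $\lambda\in[\lambda_1,\lambda_2]$, so $\dot s(t)=F(\lambda)<0$. This is a contradiction. ∎

**Corollary 3.2.** For an affine loss, $w(t)$ is a positive multiple of $v_\Delta$, and validity gives $\langle\theta^*,v_\Delta\rangle>0$. For any other admissible loss, take orthogonal errors with $n_c=2$, $n_r=1$ and $\alpha_c=\alpha_r$. Part (a) gives $s(1)<0$. Increasing $\alpha_c$ slightly makes the teachers valid and keeps $s(1)<0$. ∎

### A.3 Proofs of Theorem 3.3 and Corollary 3.4

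Let $\rho=\varphi/\Phi$. We use the inequalities $-1<\rho'<0$ and $\rho''>0$ on $\mathbb R$ (Sampford, 1953). Note that $\rho(0)=\sqrt{2/\pi}$.

**The reduced loss.** Put $X=\langle\bar\theta_c,x\rangle/\omega_c$ and $Y=-\langle\bar\theta_r,x\rangle/\omega_r$. Their joint density is proportional to $e^{-Q/2}$ for a positive definite quadratic form $Q$. On each edge, the two teachers' deviations from their tier means are orthogonal to $P$ and to each other. Thus $\Pr(W_{ij}\mid X,Y)=\Phi(X)\Phi(Y)$. For $w=a\bar\theta_c/\omega_c-b\bar\theta_r/\omega_r$, this gives
$$L(w)=\mathbb E[\Phi(X)\Phi(Y)\,\ell(M)],\qquad M=aX+bY .$$
This function is strictly convex and coercive in $(a,b)$. The flow converges to its minimizer $w^*$. Since $\nabla L(w^*)\in P$, we have $\nabla L(w^*)=0$.

At the minimizer, let $\nu$ be the probability density on $\mathbb R^2$ proportional to $\Phi(X)\Phi(Y)\sigma(-M)e^{-Q/2}$. Stationarity says that $\mathbb E_\nu X=\mathbb E_\nu Y=0$.

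**First integration by parts.** We have $\mathbb E_\nu\partial_X\log\nu=\mathbb E_\nu\partial_Y\log\nu=0$. The derivatives of $Q$ are linear, so they have mean zero. Hence
$$a\,\mathbb E_\nu\sigma(M)=\mathbb E_\nu\rho(X),\qquad b\,\mathbb E_\nu\sigma(M)=\mathbb E_\nu\rho(Y).\tag{4}$$
By Jensen's inequality, both right-hand sides are at least $\rho(0)$.

**Second integration by parts.** We have $\mathbb E_\nu[(X\partial_X+Y\partial_Y)\log\nu]=-2$. Since $X,Y,M$ are centered under $\nu$, this reads
$$\mathbb E_\nu[X(\rho(0)-\rho(X))]+\mathbb E_\nu[Y(\rho(0)-\rho(Y))]+\mathbb E_\nu[M(\sigma(M)-\tfrac12)]+\mathbb E_\nu Q=2.\tag{5}$$
All four integrands are nonnegative, and $\mathbb E_\nu Q>0$.

Because $\rho$ is decreasing and 1-Lipschitz, $(\rho(X)-\rho(0))^2\le X(\rho(0)-\rho(X))$. By (5) and Cauchy–Schwarz, $\mathbb E_\nu\rho(X)<\rho(0)+\sqrt2$, and the same holds for $Y$. By (4), both $a/b$ and $b/a$ are less than $1+\sqrt2/\rho(0)=1+\sqrt\pi$.

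Finally, $|M|\le2+4M(\sigma(M)-\frac12)$, so (5) gives $\mathbb E_\nu|M|\le10$. Convexity of $\sigma$ on the negative axis gives $\mathbb E_\nu\sigma(M)\ge\mathbb E_\nu\sigma(-|M|)\ge\sigma(-10)$. Now (4) bounds $a$ and $b$ by an absolute constant. ∎

**Corollary 3.4.** Put $\Delta=\alpha_c-\alpha_r$. We may assume that $\sqrt{\gamma_c+\gamma_r}/\Delta$ is below a small absolute constant, since otherwise the claim is trivial for large $C$. Then
$$\|w^*_\perp\|^2=\frac{a^2\gamma_c}{1-\gamma_c}+\frac{b^2\gamma_r}{1-\gamma_r}=O(\gamma_c+\gamma_r),\qquad\|w^*_\perp\|\le\tfrac12\varphi(0)\Delta .$$
Let $\psi(s)=L(s\theta^*)$ and $s^*=\langle\theta^*,w^*\rangle$. We have $\psi'(0)=-\varphi(0)\Delta/4$ and $0\le\psi''\le1/4$. Since $\nabla L(w^*)=0$ and $\nabla L$ is $\frac14$-Lipschitz,
$$-\|w^*_\perp\|\le4\psi'(s^*)\le s^*_+-\varphi(0)\Delta .$$
Thus $s^*\ge\varphi(0)\Delta/2$. The error rate is at most $\|w_\perp^*\|/(\pi s^*)$, which gives the bound. ∎

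### A.4 Proof of Theorem 3.5

**Part (a).** With one edge, Lemma A.1 gives $s(t)>0$. With more edges, Lemma A.2 gives $s(t)/\|w(t)\|\to\alpha_c>0$.

Now suppose the errors are nonzero and orthogonal. By (1) and variation of constants,
$$w(t)=\lambda_c\,\theta_c/\alpha_c-\sum_j\lambda_j\,\theta_j/\alpha_j$$
with all coefficients $\lambda_c,\lambda_j\ge0$. If $s(t)=0$, then $\lambda_c=\sum_j\lambda_j$. On each edge, Lemma A.3 then applies with $A=\lambda_c\ge\lambda_j=B$, so $\dot s(t)>0$. The signal thus has positive derivative at every zero, including $t=0$. Hence $s(t)>0$ for all $t>0$.

**Part (b): construction.** Number the vertices so that every edge goes from a lower to a higher index. Vertex 1 has an outgoing edge $(1,j_0)$. Since another teacher is also chosen, there is an edge $(k,l)$ with $k,l\ge2$.

Choose orthonormal vectors $e_2,\dots,e_m$ orthogonal to $\theta^*,\theta_1,v$, and set
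$$\theta_i=\cos(i\varepsilon)\,v+\sin(i\varepsilon)\,e_i,\qquad 2\le i\le m .$$
For small $\varepsilon>0$, these teachers are valid and linearly independent. Write $L_\varepsilon$ for their loss and $V=\langle v,x\rangle$.

**The infimum of the loss is $O(\varepsilon)$.** Every edge $(i,j)$ has $j\ge2$. On $W_{ij}$, the inequality $\langle\theta_j,x\rangle<0$ implies $-V/\varepsilon>-2m|\langle e_j,x\rangle|$ for small $\varepsilon$. The variable $-V/\varepsilon$ is independent of $\langle e_j,x\rangle$ and has density at most $\varepsilon\varphi(0)$. With $N$ standard normal,
$$L_\varepsilon(-v/\varepsilon)\le\varepsilon\varphi(0)\,\mathbb E\int_{-2m|N|}^\infty\ell(y)\,dy=:C_0\varepsilon .$$
So $L_\varepsilon(w(t))\le2C_0\varepsilon$ for all large $t$.

By compactness of the sphere, it now suffices to prove the following. If $\varepsilon\to0$ along a sequence, $L_\varepsilon(w_\varepsilon)\le2C_0\varepsilon$, and $\hat w_\varepsilon:=w_\varepsilon/\|w_\varepsilon\|\to u$, then $u=-v$.

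**The edge $(1,j_0)$.** Its wedge indicator converges almost everywhere to that of $W=\{\langle\theta_1,x\rangle>0>V\}$, which has positive probability. If $w_\varepsilon$ had a bounded subsequence, Fatou's lemma would contradict $L_\varepsilon(w_\varepsilon)\to0$. Thus $\|w_\varepsilon\|\to\infty$.

Using $\ell(y)\ge y_-$ and Fatou's lemma again, we get $\mathbb E[\langle u,x\rangle_-\mathbb 1_W]=0$. By cone duality, $u=a\theta_1-bv$ with $a,b\ge0$.

**The edge $(k,l)$.** Since $\langle\theta_k,\theta_l\rangle\le\cos\varepsilon$, we have $\Pr(W_{kl})\ge\varepsilon/(2\pi)$. Hence
$$\mathbb E[\langle\hat w_\varepsilon,x\rangle_-\mid W_{kl}]\le\frac{4\pi C_0}{p_{kl}\|w_\varepsilon\|}\to0 .$$
Because $W_{kl}$ is a cone, conditioning on it does not change the law of $\|x\|$. We may therefore replace $\hat w_\varepsilon$ by $u$ in this limit.

Write $\theta_1=cv+n$ with $n\perp v$. The hypotheses on $\theta_1$ and $v$ give $n\ne0$. Then
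$$\langle u,x\rangle=a\langle n,x\rangle+(ac-b)V .$$
Both $\theta_k$ and $\theta_l$ are within $m\varepsilon$ of $v$, and their scores have opposite signs on $W_{kl}$. So $|V|\le m\varepsilon\|x\|$ there. Also $n$ is orthogonal to $\theta_k$ and $\theta_l$, so $\langle n,x\rangle$ is independent of $W_{kl}$. It follows that
$$\mathbb E[\langle u,x\rangle_-\mid W_{kl}]\to a\|n\|\varphi(0).$$
This limit is zero, so $a=0$ and $u=-v$. ∎
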